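# Words Defined by Words: The Sample Cost of Knowledge Expansion with a Growing Dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen language model can absorb a new token by mapping it to $s$ tokens that it already knows, using about $s$ samples. In continual use, however, new tokens are defined through earlier new tokens, which the model knows only approximately. We determine what this recursion costs the worst of $m$ tokens, given $n$ samples of each and an original vocabulary of size $T$. When new rows of the Markov matrix are mixtures of earlier rows, the minimax KL risk is $(1+o(1))(s-1)\log T\log m/n$ for large vocabularies, with no restriction on the depth of the definitions. When embeddings are mixed and passed through a nonlinear map of distortion $\kappa$, the factor $\log m$ becomes $\exp\sqrt{2\log\kappa\,\log m}$. Our upper and lower bounds for this case agree up to a constant multiple of $\kappa$ and lower-order factors. With signed weights or unbounded softmax logits, the cost is at least linear in $m$.

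## 1 Introduction

Pethkar, Xiong, Shang and Li (2026) view a language model as a Markov matrix and a new token as a new state. The token receives an embedding that combines at most $s$ old embeddings, and the old rows stay fixed. They show that $\tilde O(s)$ samples per token suffice for a fixed accuracy. They also remark that tokens can be added one at a time, with the same analysis applied to the enlarged vocabulary.

The enlarged dictionary differs from the original in one respect: some of its entries are estimates. "Long COVID" is defined through what "COVID-19" means, and the model has only its own estimate of that meaning. Each later definition can inherit this error and add to it. We therefore ask:

> *When new tokens are defined through other new tokens, how fast does the error accumulate?*

Two simple arguments give a factor $m$. Expanding all definitions writes each token as a combination of $ms$ old ones. Counting the parameters of the whole system controls the average error, but allows one token to carry all of it. We show that the true cost is often much smaller, and that it depends on how embeddings are turned into transitions.

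Our contributions are as follows.

- **A harmonic law for mixtures of rows (§3.1).** The cost is of the order of the harmonic number $H_m$. We identify the leading constant of the minimax risk.
- **An intermediate law for nonlinear models (§3.2).** Bounded distortion gives a cost of $m^{o(1)}$. A matching construction shows that this cost can exceed every power of $\log m$.
- **Linear accumulation (§3.3).** Both nonnegative weights and bounded distortion are needed. In particular, the $\tilde O(s)$ guarantee does not extend to recursive definitions in general.

Section 2 gives the model and Section 3 the results. Sections 4 and 5 discuss earlier work and limitations. All proofs are in Appendix A.

## 2 Problem Setup and Preliminaries

**Notation.** We write $[m]=\{1,\dots,m\}$, $H_m=\sum_{k\le m}1/k$, and $\Delta(\mathcal X)$ for the distributions on $\mathcal X$. The squared Hellinger distance is $h^2(p,q)=\|\sqrt p-\sqrt q\|_2^2\le\min\{2,\mathrm{KL}(p\|q)\}$. Both $h^2$ and $\mathrm{KL}$ are jointly convex. The letters $c,C$ denote positive universal constants.

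### 2.1 Knowledge Expansion with a Growing Dictionary

A *model* consists of a vocabulary $\mathcal V$ of size $T\ge2$, embeddings $(\mathbf e_v)_{v\in\mathcal V}$ with convex hull $\mathcal E\subset\mathbb R^d$, and a transition map $f:\mathcal E\to\Delta(\mathcal V)$. The learner knows the model. New tokens $t=1,\dots,m$ arrive in order, and $\mathcal V_t=\mathcal V\sqcup[t-1]$ is the dictionary available to token $t$. Throughout, $s\ge2$.

**Definition 1 (Recursive mapping).** Token $t$ has an unknown *definition* $\alpha_t\in\Delta(\mathcal V_t)$ supported on at most $s$ tokens, its *parents*. Its embedding is
$$\mathbf e_t=\sum_{j\in\mathcal V_t}\alpha_{tj}\mathbf e_j .$$
The transition row of any token $j$, old or new, is $q_j=f(\mathbf e_j)$.

The data are independent successors $Y_{i,t}\sim q_t$ for $i\in[n]$ and $t\in[m]$. A *sequential learner* outputs $\hat q_t$ using the samples of tokens $1,\dots,t$ only. It never changes an old row or an earlier output, so there is no forgetting. Our upper bounds use sequential learners, and our lower bounds hold for all learners.

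### 2.2 Distortion of the Transition Map

**Definition 2 (Distortion).** A model has distortion at most $\kappa\ge1$ if some jointly convex function $D$ on $\mathcal E\times\mathcal E$ satisfies
$$D(\mathbf x,\mathbf y)\le h^2\big(f(\mathbf x),f(\mathbf y)\big)\le\kappa D(\mathbf x,\mathbf y).$$

Thus $\kappa$ limits how much an error can grow when embeddings are averaged. Affine maps have $\kappa=1$. If $\sqrt f$ is bi-Lipschitz, one can take $\kappa$ to be the squared ratio of its two constants.

For another example, let $f(\mathbf e)=\mathrm{softmax}(\mathbf b+W\mathbf e)$ with $\|W\mathbf e_v\|_\infty\le B$. All rows are within a factor $\exp(2B)$ of $p=\mathrm{softmax}(\mathbf b)$. Hence $h^2$ is comparable to $\mathrm{Var}_p(W(\mathbf x-\mathbf y))$, and $\kappa\le\exp(C(1+B))$.

## 3 Main Results

### 3.1 New Token as a Mixture of Rows

Suppose first that $f$ is affine, so that $q_t=\sum_j\alpha_{tj}q_j$. The old Markov matrix is arbitrary. Define
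$$\mathcal R^\star=\sup_{\text{affine models}}\ \inf_{\text{sequential learners}}\ \sup_{\alpha_1,\dots,\alpha_m}\ \max_{t\in[m]}\ \mathbb E\,\mathrm{KL}(q_t\|\hat q_t).$$

**Theorem 1.**

*(a) For all $T,m,s,n$,*
$$\mathcal R^\star\le\frac{\big((s-1)H_m+s\big)\log T+3sH_m\log(90m^3n)}{n}.$$

*(b) If $T\ge(2ms)^2$, then $\mathcal R^\star\ge c\log T\cdot\min\{1,sH_m/n\}$.*

*(c) If $m\to\infty$, $s\log m=o(n)$ and $\log(mn)=o(\log T)$, then*
$$\mathcal R^\star=(1+o(1))\,\frac{(s-1)\log T\,\log m}{n}.$$

The proof is in Appendix A.2. A fixed dictionary costs about $s\log T/n$, so recursion multiplies the cost by order $\log m$. This holds even for a chain of $m$ definitions, and without a lower bound on the transition probabilities.

The learner competes against *patches*. A patch keeps the learner's own estimates outside a set $A$ and rebuilds the tokens in $A$ from proposed definitions. If $A$ contains the $k$ worst tokens, the correct patch essentially lowers all their errors to that of the next worst token. Describing this patch takes only $k$ definitions, which limits how much it can gain. Combining these inequalities over $k$ produces $H_m$.

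### 3.2 Nonlinear Transition Maps

For a nonlinear map, rebuilding can multiply an error by $\kappa$. A token-by-token analysis would pay this factor at every level of the definitions. It suffices to pay it about $\sqrt{2\log m/\log(25\kappa)}$ times.

**Theorem 2.** *Suppose the model has distortion at most $\kappa$, and let $\delta\in(0,1)$. There is a sequential learner that outputs embeddings $\hat{\mathbf e}_t\in\mathcal E$ such that, with probability at least $1-\delta$,*
$$\max_{t\in[m]}h^2\big(q_t,f(\hat{\mathbf e}_t)\big)\le C\exp\Big(\sqrt{2\log(25\kappa)\log m}\Big)\,\frac{s\log(2m)\log(\kappa mnT/\delta)}{n}.$$

The exponential factor is necessary.

**Theorem 3.** *Let $\kappa\ge10^5$, $n\ge m$, $T\ge13m^5$ and $s=2$. There is a model of distortion at most $\kappa$ with the following property. For every learner there are definitions under which, with probability at least $1/3$,*
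$$h^2(q_m,\hat q_m)\ge\exp\Big(\sqrt{2\log(\kappa/1536)\log m}\Big)\,\frac1{16\kappa^6n}.$$

The proofs are in Appendices A.3 and A.4. Take $n$ and $T$ polynomial in $m$, and let $m$ and then $\kappa$ tend to infinity. The logarithm of the cost of recursion is then $(1+o(1))\sqrt{2\log\kappa\,\log m}$.

In the hard model, the learner's uncertainty about one generation of tokens acts as a key that hides a larger unknown in the next generation. Each generation needs more keys than the last, so only about $\sqrt{2\log m/\log\kappa}$ generations fit into $m$ tokens.

### 3.3 When Errors Accumulate Linearly

**Theorem 4.** *Let $m\ge2$ and $T\ge(2ms)^2$. In each setting below, there is a model in which every learner has, for some definitions,*
$$\mathbb E\,\mathrm{KL}(q_m\|\hat q_m)\ge c\log T\cdot\min\{1,ms/n\}.$$

*(a) The map $f$ is affine, and definitions may use weights in $[-1,2]$ that sum to one, subject to $\mathbf e_t\in\mathcal E$.*

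*(b) Definitions are as in Definition 1, $f$ is the softmax, and the old embeddings are unrestricted.*

The proof is in Appendix A.5. Pethkar et al. allow signed weights, but assume a Lipschitz map and a floor on the probabilities. The remark after the proof shows that (a) persists under those assumptions.

## 4 Related Work

**Fixed dictionaries.** Our question and the mapping $f(\sum_j\alpha_j\mathbf e_j)$ come from Pethkar et al. (2026). KL estimation over a known dictionary goes back to the progressive mixtures of Yang and Barron (1999) and Catoni (2004). Compton et al. (2026) obtain optimal rates for mixtures of arbitrary known densities. These results treat the dictionary as given. Applying them to expanded definitions costs a factor $m$.

**Lifelong learning.** Rivest and Sloan (1994) learn concepts in terms of previously learned concepts, and Deng et al. (2021) study tasks that call one another along a directed acyclic graph. Balcan, Blum and Vempala (2015) and Cao, Liu and Vempala (2022) analyze error propagation when tasks share a low-dimensional subspace. Guo, Li and Xue (2026) study transfer when earlier tasks are close to the current one. Here the new rows may have rank $m$ and lie far apart, and we seek the optimal error of the worst row. To our knowledge, neither the harmonic law nor the intermediate law was known for recursive definitions.

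**Techniques.** The update in Theorem 1 is the specialist algorithm of Freund et al. (1997). Competing with modifications of one's own predictions is familiar from Blum and Mansour (2007). Our summation over sorted risks parallels the suffix-averaging argument of Shamir and Zhang (2013). Theorem 2 uses robust tests and tournaments in the manner of Birgé (1983) and Le Cam (1986). The lower bounds use polynomial secret sharing (Shamir, 1979), a standard rank argument for sparse random parities, and the outer extension construction of Mahabadi et al. (2018).

## 5 Discussion

A vocabulary can grow through arbitrarily deep definitions at a small cost per token. That cost is logarithmic when rows are mixed, and subpolynomial when embeddings are mixed under bounded distortion. It becomes linear when a later definition can expose information that earlier tokens carried invisibly.

**Limitations and future directions.** Our learners take exponential time, retain the samples of earlier new tokens, and may output dense combinations. We do not address efficient or bounded-memory learning. The model in Theorem 3 is built for the lower bound. For a softmax with bounded logits, we leave open whether the $m^{o(1)}$ bound improves to a power of $\log m$.

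## References

- Balcan, Blum, Vempala (2015). Efficient representations for lifelong learning and autoencoding. COLT.
- Birgé (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*.
- Blum, Mansour (2007). From external to internal regret. *JMLR*.
- Cao, Liu, Vempala (2022). Provable lifelong learning of representations. AISTATS.
- Catoni (2004). *Statistical Learning Theory and Stochastic Optimization*. Springer.
- Compton, Lugosi, Mourtada, Qian, Zhivotovskiy (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.
- Deng, Fryer, Juba, Panigrahy, Wang (2021). Provable hierarchical lifelong learning with a sketch-based modular architecture. arXiv:2112.10919.
- Freund, Schapire, Singer, Warmuth (1997). Using and combining predictors that specialize. STOC.
- Guo, Li, Xue (2026). Score-preserving continual Lasso under task shift. arXiv:2610.32708.
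- Le Cam (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.
- Mahabadi, Makarychev, Makarychev, Razenshteyn (2018). Nonlinear dimension reduction via outer bi-Lipschitz extensions. STOC.
- Pethkar, Xiong, Shang, Li (2026). Memory as a Markov matrix: Sample efficient knowledge expansion via token-to-dictionary mapping. arXiv:2605.04308.
- Rivest, Sloan (1994). A formal model of hierarchical concept learning. *Information and Computation*.
- A. Shamir (1979). How to share a secret. *Communications of the ACM*.
- O. Shamir, Zhang (2013). Stochastic gradient descent for non-smooth optimization. ICML.
- Yang, Barron (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*.

## A Proofs in Section 3

For the upper bounds, it suffices to construct a learner that sees all $m$ tokens. To make it sequential, run it on tokens $1,\dots,t$ when token $t$ arrives and output only the last estimate. Both bounds increase with $m$. In Theorem 2, replacing $\delta$ by $\delta/m$ changes only $C$.

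### A.1 Supporting Lemmas

**Lemma 1 (Rounding).** *Fix an integer $M\ge1$. For each $t$ there is a set $\mathcal G_t\subset\Delta(\mathcal V_t)$ of size at most $G=(3\mathrm eM(T+m))^s$, carrying positive weights $\pi_t$ of total at most one, with the following property. Every definition $\alpha_t$ has a rounding $\beta_t\in\mathcal G_t$ with*
$$\beta_t\ge\frac{M}{M+1}\alpha_t,\qquad\log\frac1{\pi_t(\beta_t)}\le s_t\log T+s\log(6\mathrm emM).$$
*Here $s_t=s-1$ if $t$ has a new parent, and $s_t=s$ otherwise.*

*Proof.* Describe an element of $\mathcal G_t$ by a list of $s$ parents, with repetitions allowed, and $s$ nonnegative multiples of $1/(s(M+1))$ that sum to one. There are at most $\binom{s(M+2)}s\le(3\mathrm eM)^s$ choices of coefficients, and we weight them uniformly. In each slot of the list, give weight $1/(2T)$ to each old token and $1/(2m)$ to each earlier new token. Let $\pi_t(\beta)$ be the total weight of the descriptions of $\beta$.

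Round each nonzero $\alpha_{tj}$ to $\lceil sM\alpha_{tj}\rceil/(s(M+1))$. These numbers sum to at most one, and we add the remainder to any parent. The list has weight at least $T^{-s_t}(2m)^{-s}$. ∎

A *patch* $g$ consists of a set $A\subset[m]$ and a choice of $\beta_t\in\mathcal G_t$ for each $t\in A$. It acts on a family $x=(x_j)_{j\in\mathcal V\sqcup[m]}$ of rows or embeddings by
$$x^g_j=x_j\quad(j\notin A),\qquad x^g_t=\sum_{j\in\mathcal V_t}\beta_{tj}x^g_j\quad(t\in A).$$
The *true patch* on $A$ uses the roundings of the true definitions.

For the next lemma, let $Q$ be a power of two and $r\ge1$. The symbols are a blank $0$ and the triples in $[N]\times\mathbb F_Q^2$. For a polynomial $\phi$ of degree less than $r$, let $p_{i,\phi}$ be uniform on $\{(i,x,\phi(x)):x\in\mathbb F_Q\}$. These rows and the point mass $\delta_0$ fit into a vocabulary of any size $T\ge1+NQ^{\max\{r,2\}}$.

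**Lemma 2 (Hidden parents).** *Let $\phi_1,\dots,\phi_N$ be independent uniform polynomials of degree less than $r$. Suppose*
$$q_t=\Big(1-\sum_iw_{ti}\Big)\delta_0+\sum_iw_{ti}\,p_{i,\phi_i},$$
*where the weights are deterministic and $n\sum_tw_{ti}\le\theta r$ for every $i$, with $\theta<1$. Then every learner satisfies, on average over $\phi$,*
$$\mathbb E\,\mathrm{KL}(q_m\|\hat q_m)\ge\Big(1-\min\Big\{\theta,\frac1{(1-\theta)^2r}\Big\}\Big)\Big(1-\frac{r-1}Q\Big)\log Q\,\sum_iw_{mi}.$$

*Proof.* Let $\mathcal D$ be the data and $Y\sim q_m$ a fresh sample. The smallest average risk is attained by the posterior mean and equals $I(\phi;Y\mid\mathcal D)$. Whether $Y$ is blank, and its first two coordinates, are independent of $(\phi,\mathcal D)$. Writing $\mathrm{Ent}$ for entropy, we get
$$I(\phi;Y\mid\mathcal D)=\sum_i\frac{w_{mi}}Q\sum_{x\in\mathbb F_Q}\mathrm{Ent}\big(\phi_i(x)\mid\mathcal D\big).$$
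The number of samples with first coordinate $i$ is a sum of independent Bernoulli variables, with mean and variance at most $\theta r$. By Markov's and Chebyshev's inequalities, it reaches $r$ with probability at most the stated minimum. If it is less than $r$, interpolation shows that $\phi_i(x)$ is conditionally uniform at each of the at least $Q-r+1$ unseen points $x$. ∎

We also use two published results.

**Robust tests** (Le Cam, 1986, §16.4). For $i\le N$, let $\mathcal P_i,\mathcal Q_i$ be convex sets of distributions on a finite set, with $h^2(p,q)\ge b$ for all $p\in\mathcal P_i$ and $q\in\mathcal Q_i$. Some test distinguishes all products of members of the $\mathcal P_i$ from all products of members of the $\mathcal Q_i$, with both error probabilities at most $\exp(-Nb/2)$.

**Kirszbraun's theorem.** A Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant.

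### A.2 Proof of Theorem 1

**Step 1: Define the learner.** Take $M=mn$ in Lemma 1. Give each patch with $A\ne\emptyset$ the initial weight
$$W_g^0=\prod_{t\in A}\frac{\pi_t(\beta_t)}{2m}.$$
The total is at most $(1+\frac1{2m})^m-1<1$. Let $\bar q$ be the average old row. For old tokens, always predict $\hat q_{i,v}=(nq_v+\bar q)/(n+1)$.

In round $i=1,\dots,n$, visit $t=1,\dots,m$ in order. Write $g\ni t$ when $t$ belongs to the set of $g$. For such a patch, $\hat q^g_{i,t}$ depends only on predictions already made. Using the current weights, predict
$$\hat q_{i,t}=\frac{\sum_{g\ni t}W_g\,\hat q^g_{i,t}}{\sum_{g\ni t}W_g}.$$
Then read $Y_{i,t}$ and multiply each $W_g$ with $g\ni t$ by $\hat q^g_{i,t}(Y_{i,t})/\hat q_{i,t}(Y_{i,t})$. Finally, output $\hat q_t=\frac1n\sum_i\hat q_{i,t}$.

All predictions are mixtures of old rows and dominate $\bar q/(n+1)$. Every such mixture is at most $T\bar q$, so the expectations below are finite.

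**Step 2: Compare with the true patches.** Each update preserves the total weight, so no weight exceeds one. For every patch, therefore,
$$\sum_{i\le n}\sum_{t\in A}\log\frac{\hat q^g_{i,t}(Y_{i,t})}{\hat q_{i,t}(Y_{i,t})}\le\log\frac1{W^0_g}.$$
Define the deterministic numbers $\ell_j=\frac1n\sum_i\mathbb E\,\mathrm{KL}(q_j\|\hat q_{i,j})$, and define $\ell^g_j$ likewise. Both predictions are made before $Y_{i,t}$ is read, so taking expectations gives
$$n\sum_{t\in A}(\ell_t-\ell_t^g)\le\log(1/W^0_g).\tag{1}$$
For the true patch and $t\in A$, Lemma 1 and joint convexity give
$$\ell^g_t\le\frac1M+\sum_j\alpha_{tj}\ell^g_j.\tag{2}$$
By induction, $\ell^g_t\le1/n+\max_{j\notin A}\ell_j$, where the maximum includes old tokens. Put $\Gamma=s\log(90m^3n)$, which is at least $1+\log(2m)+s\log(6\mathrm emM)$. Then for every $A$,
$$\sum_{t\in A}\Big(\ell_t-\max_{j\notin A}\ell_j\Big)\le\sum_{t\in A}\frac{s_t\log T+\Gamma}n.\tag{3}$$

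**Step 3: Sum over the sorted risks.** Old tokens have $\ell_v\le1/n$. If $t$ has only old parents, (1) and (2) with $A=\{t\}$ give $\ell_t\le\tau:=(s\log T+\Gamma+1)/n$.

If no $\ell_t$ exceeds $\tau$, we are done. Otherwise let $x_1\ge\dots\ge x_k$ be the values that do, and set $x_{k+1}=\tau$. Each corresponding token has a new parent. Apply (3) to the first $j$ of them. With $a=((s-1)\log T+\Gamma)/n$, we obtain
$$F_j:=\sum_{i\le j}(x_i-x_{j+1})\le aj .$$
Since $F_j-F_{j-1}=j(x_j-x_{j+1})$ and $F_0=0$,
$$x_1-\tau=\sum_{j\le k}\frac{F_j-F_{j-1}}j=\frac{F_k}k+\sum_{j<k}\frac{F_j}{j(j+1)}\le aH_k .$$
By convexity, $\mathbb E\,\mathrm{KL}(q_t\|\hat q_t)\le\ell_t\le\tau+aH_m$. This proves (a), because $(H_m+1)\Gamma+1\le3H_m\Gamma$.

**Step 4: Construct a hard chain.** Use the rows of Lemma 2 as embeddings, with $f$ the identity and $N=m(s-1)$. Split $[N]$ into groups $I_1,\dots,I_m$ of size $s-1$. Starting from $q_0=\delta_0$, define
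$$q_t=(1-\varepsilon_t)q_{t-1}+\frac{\varepsilon_t}{s-1}\sum_{i\in I_t}p_{i,\phi_i},\qquad\varepsilon_t=\min\Big\{1,\frac{\theta r(s-1)}{n(m-t+1)}\Big\}.$$
An index in $I_t$ appears in at most $m-t+1$ tokens, each time with weight at most $\varepsilon_t/(s-1)$. Hence Lemma 2 applies, and
$$\sum_iw_{mi}=1-\prod_t(1-\varepsilon_t)\ge1-\exp\big(-\theta r(s-1)H_m/n\big).$$
Let $Q$ be the largest power of two with $msQ^{\max\{r,2\}}\le T$.

For (b), take $r=1$ and $\theta=1/2$. Then $Q\ge2$ and $\log Q\ge\frac14\log(T/ms)\ge\frac18\log T$, which gives the claim.

For (c), fix $r\ge2$ and $\theta<1$. The assumptions give $r\log Q=(1-o(1))\log T$ and $r(s-1)H_m/n\to0$. Thus
$$\liminf\frac{n\mathcal R^\star}{(s-1)H_m\log T}\ge\theta\Big(1-\frac1{(1-\theta)^2r}\Big).$$
Let $r\to\infty$ and then $\theta\to1$. Part (a) gives the matching upper bound. ∎

### A.3 Proof of Theorem 2

**Step 1: Choose a schedule.** Put $\gamma=25\kappa$, and let $J\ge1$ be the largest integer with $\gamma^{J(J-1)/2}\le m$. Then $J^2\le C\log(2m)$. If $n<J$, the claim follows from $h^2\le2$. Otherwise, use $J$ stages, each with $n'=\lfloor n/J\rfloor$ fresh samples per token. Set
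$$K_j=m^{1/J}\gamma^{\,j-(J+1)/2}\ge1,\qquad k_0=m,\qquad k_j=k_{j-1}/K_j,$$
so that $k_J=1$. Take $M=\lceil2\kappa mn\rceil$ in Lemma 1, and put $B=\log((1+mG)J/\delta)$. Define
$$\varepsilon_0=0,\qquad r_j^2=\kappa\varepsilon_{j-1}+BK_j/n',\qquad\varepsilon_j=25r_j^2 .$$
We maintain estimates $\hat{\mathbf e}$ that are exact on old tokens and initially arbitrary on new ones. We show that after stage $j$, fewer than $k_j$ tokens have squared Hellinger error above $\varepsilon_j$.

**Step 2: Find one candidate that is accurate everywhere.** Condition on the earlier stages and suppose that they succeeded. The candidates at stage $j$ are the families $\hat{\mathbf e}^g$ for patches with $|A|\le k_{j-1}$, including the empty patch. There are at most $(1+mG)^{k_{j-1}}$ of them.

Let $g^\star$ be the true patch on the tokens whose error exceeds $\varepsilon_{j-1}$. It gives one of the candidates. For a token $t$ in this patch, write $\beta_t=\frac M{M+1}\alpha_t+\frac1{M+1}\alpha'$, where $\alpha'$ is a probability vector. Since $D$ is jointly convex and $0\le D\le2$,
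$$D(\mathbf e_t,\hat{\mathbf e}^{g^\star}_t)\le\sum_l\alpha_{tl}D(\mathbf e_l,\hat{\mathbf e}^{g^\star}_l)+\frac2M .$$
Outside the patch, $D\le\varepsilon_{j-1}$. By induction, $D\le\varepsilon_{j-1}+2m/M$ at every token. So every token of this candidate has squared Hellinger error at most $\kappa\varepsilon_{j-1}+1/n\le r_j^2$.

**Step 3: Select a candidate.** Say that two candidates *conflict* if their rows are at Hellinger distance more than $4r_j$ on at least $k_j$ tokens. On those tokens, the balls of radius $r_j$ around the two rows are convex and at least $2r_j$ apart. For each conflicting pair, run the robust test between these balls on the fresh samples of those tokens.

The candidate $g^\star$ loses a given test with probability at most $\exp(-2n'k_jr_j^2)\le\exp(-2Bk_{j-1})$. Since $k_{j-1}\ge1$, a union bound shows that it wins all its tests with probability at least $1-\delta/J$.

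Select any candidate that wins all its tests, or an arbitrary one if none does. Two such winners cannot conflict. Hence the selected candidate is within $5r_j$ of the truth on all but fewer than $k_j$ tokens. This completes the induction.

**Step 4: Evaluate the bound.** Since $k_J=1$, with probability at least $1-\delta$ every final error is at most
$$\varepsilon_J=\frac{25B}{n'}\sum_{j\le J}\gamma^{J-j}K_j\le\frac{50J^2B}n\,m^{1/J}\gamma^{(J-1)/2}.$$
Let $y=\sqrt{2\log_\gamma m}$. The choice of $J$ gives $|y-J|\le1$, so
$$\log_\gamma\big(m^{1/J}\gamma^{(J-1)/2}\big)=y+\frac{(y-J)^2-J}{2J}\le y .$$
Finally, $\gamma^y=\exp\sqrt{2\log\gamma\,\log m}$ and $B\le Cs\log(\kappa mnT/\delta)$. ∎

### A.4 Proof of Theorem 3

Let $\lambda$ be the largest power of two with $768\lambda\le\kappa$. Then $\lambda\ge\max\{128,\kappa/1536\}$. Put
$$J=\max\big\{0,\lfloor\sqrt{2\log_\lambda m}\rfloor-3\big\},\qquad K_j=\lambda^{j+1},\qquad w_j=\frac{\lambda^{j-2}}{4n}.$$

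**Step 1: Define the tokens.** Take a tree whose root has level $J$ and whose leaves have level $0$. A node of level $j\ge1$ has $K_j$ children of level $j-1$. Each node $a$ carries an independent uniform bit $z_a$.

The embedding space has basis vectors $\mathbf 1_{a,b}$ for $b\in\{0,1\}$. The old embeddings are $0$ and the vectors $2w_j\mathbf 1_{a,b}$, where $j$ is the level of $a$. From the leaves upward, create a token with embedding
$$\mathbf x_a=\tfrac12\,(2w_j\mathbf 1_{a,z_a})+\tfrac12\,\bar{\mathbf x}_a .$$
For a leaf, $\bar{\mathbf x}_a=0$. Otherwise $\bar{\mathbf x}_a$ is the average of the children's embeddings, formed by a balanced binary tree of $K_j-1$ further tokens. All definitions have two parents.

A subtree of level $j$ uses $m_j$ tokens, where $m_0=1$ and $m_j=K_j(m_{j-1}+1)\le\lambda^{j+2}m_{j-1}$. Thus $\lambda^J\le m_J\le\lambda^{J(J+5)/2}\le m$. Add zero tokens at the start so that the root is token $m$.

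Every new embedding has the form $\sum_a\mu_t(a)\mathbf 1_{a,z_a}$, with $\mu_t$ independent of $z$. Each new token is used at most once as a parent, with weight $1/2$. Consequently, for $a$ of level $j$ and any child $b$ of $a$,
$$\sum_t\mu_t(a)\le2w_j,\qquad\mu_t(a)\le2\lambda K_j\,\mu_t(b).\tag{4}$$

**Step 2: Prescribe their rows.** A *clue* about a leaf $a$ is the symbol $(a,z_a)$. For an internal node $a$, draw four independent uniform children $b_1,\dots,b_4$ and a uniform bit $\sigma$. The clue is
$$\big(a,\ b_1,\dots,b_4,\ \sigma,\ \sigma z_a+z_{b_1}+\dots+z_{b_4}\bmod2\big).$$
We want token $t$ to emit a clue about $a$ with probability $\mu_t(a)$, and a blank otherwise.

Let $S$ consist of $0$ and the coordinatewise square roots of all possible new embeddings. For $u\in S$, let $g(u)$ be the square root of the vector of clue probabilities. Suppose $u,u'$ come from $(\mu,z)$ and $(\mu',z')$. Then
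$$\|u-u'\|^2=\|\sqrt\mu-\sqrt{\mu'}\|^2+2\sum_a\sqrt{\mu(a)\mu'(a)}\,\mathbb 1\{z_a\ne z'_a\},$$
$$\|g(u)-g(u')\|^2=\|\sqrt\mu-\sqrt{\mu'}\|^2+2\sum_a\sqrt{\mu(a)\mu'(a)}\,d_a ,$$
where $d_a$ is the probability that the two clues differ when drawn with the same randomness.

If $z_a\ne z_a'$, then $d_a\in\{1/2,1\}$. Otherwise $d_a\le\frac4{K_j}\sum_b\mathbb 1\{z_b\ne z'_b\}$, with the sum over the children of $a$. By (4),
$$\tfrac12\|u-u'\|^2\le\|g(u)-g(u')\|^2\le(1+8\lambda)\|u-u'\|^2.\tag{5}$$
In particular, $g$ is well defined and injective.

**Step 3: Extend to a model.** By Kirszbraun's theorem, $g$ has a $3\sqrt\lambda$-Lipschitz extension $\tilde g$, and $g^{-1}$ has a $\sqrt2$-Lipschitz extension $\psi$. Following Mahabadi et al. (2018), set
$$\Psi(u)=\big(\tilde g(u),\ u-\psi(\tilde g(u))\big).$$
On $S$ we have $\Psi(u)=(g(u),0)$. Since $u=\Psi_2(u)+\psi(\Psi_1(u))$, the Lipschitz bounds give
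$$\tfrac13\|u-u'\|^2\le\|\Psi(u)-\Psi(u')\|^2\le64\lambda\|u-u'\|^2 .$$
For $\mathbf e\in\mathcal E$ we have $\|\mathbf e\|_1\le2w_J$. As $\Psi(0)=0$ and $n\ge\lambda^J$, it follows that $\|\Psi(\sqrt{\mathbf e})\|^2\le128\lambda w_J\le1/2$. Using positive and negative parts, define $f$ by
$$\sqrt{f(\mathbf e)}=\Big(\Psi^+,\ \Psi^-,\ \sqrt{1-\|\Psi\|^2}\Big),\qquad\Psi=\Psi(\sqrt{\mathbf e}).$$
The last coordinate is the blank, so the new tokens have the prescribed rows.

Splitting into positive and negative parts multiplies squared distances by a factor in $[1/2,1]$. The last coordinate is $1$-Lipschitz on the ball $\|\Psi\|^2\le1/2$. Hence
$$\tfrac16\|\sqrt{\mathbf e}-\sqrt{\mathbf e'}\|^2\le h^2(f(\mathbf e),f(\mathbf e'))\le128\lambda\|\sqrt{\mathbf e}-\sqrt{\mathbf e'}\|^2.$$
The left side is jointly convex, so the distortion is at most $768\lambda\le\kappa$. We have used at most $2(4m^5+2m)+1\le T$ symbols and $2m+1\le T$ old embeddings. Pad with unused symbols and zero embeddings.

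**Step 4: Show that the root bit stays hidden.** Each clue gives the value of a linear form in $z$ over $\mathbb F_2$, and the forms are independent of $z$. Call a node $a$ *free* if some vector $y$ on its subtree has $y_a=1$ and annihilates all observed forms about nodes of that subtree. Adding clues can only destroy freeness.

One sample is a clue with probability $\rho\le2w_J\le1/2$, and $1-\exp(-2\rho)\ge\rho$. So its clue counts can be coupled below independent Poisson counts with means $2\mu_t(a)$. By (4), we may therefore assume that the nodes receive independent Poisson numbers of clues, with mean $4nw_j=\lambda^{j-2}$ at level $j$.

Let $p_j$ be the probability that a node of level $j$ is not free. We claim that $p_j\le\lambda^{-j-2}$. A leaf with no clue is free, which proves the case $j=0$. Now let $a$ have level $j\ge1$ and write $K=K_j$. By induction, its children are independently non-free with probability at most $1/K$.

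Restrict the forms about $a$ to the coordinates of its free children. Suppose these restrictions are linearly independent. We can then set $y_a=1$, set the non-free children to zero, and solve for the free children so that all these forms vanish. Extend $y$ below each child by that child's witness if its value is one, and by zero otherwise. Thus $a$ is free.

If the restrictions are dependent, some $i$ of them sum to zero, with $1\le i\le K+1$. Fix $i$ clues and reveal their $4i$ drawn children in order, revealing each child's freeness when it first appears. Call a draw *spoiled* if it repeats an earlier draw or is not free. Each draw is spoiled with conditional probability at most $5i/K$.

A zero sum requires every unspoiled child to be drawn again, so at least $2i$ draws are spoiled. This has probability at most $16^i(5i/K)^{2i}$. The expected number of sets of $i$ clues is $\lambda^{(j-2)i}/i!\le(\mathrm e\lambda^{j-2}/i)^i$. Therefore
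$$p_j\le\sum_{i=1}^{K+1}(\eta i)^i,\qquad\eta=400\,\mathrm e\,\lambda^{-j-4}.$$
Since $\eta(K+1)\le1/2$, the sum is at most $\eta\sum_ii2^{1-i}=4\eta\le\lambda^{-j-2}$. This proves the claim.

**Step 5: Conclude.** The root is free with probability at least $1-\lambda^{-2}$. Condition on the observed forms and fix a witness $y$. The equally likely bit vectors $z$ and $z+y$ produce the same data. By (5), their rows for token $m$ are at squared Hellinger distance at least $w_J$. Any estimate has squared error at least $w_J/4$ for one of the two.

Averaging over $z$, the error is at least $w_J/4$ with probability at least $(1-\lambda^{-2})/2\ge1/3$. The same then holds for some fixed $z$. Finally,
$$\frac{w_J}4=\frac{\lambda^{J-2}}{16n}\ge\frac{\exp\sqrt{2\log\lambda\,\log m}}{16\lambda^6n}.\qquad∎$$

### A.5 Proof of Theorem 4

We use Lemma 2 with $r=1$, $\theta=1/2$ and the value of $Q$ from the proof of Theorem 1(b).

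**Part (a).** Let $k=\lfloor m/2\rfloor$, $N=k(s-1)$ and $w=\min\{1/N,1/(6n)\}$. We use $2k$ tokens, preceded by a copy of $\delta_0$ if $m$ is odd. For $t\le k$, let
$$q_t\ \propto\ (2^k/w-N)\,\delta_0+\sum_{i\le t(s-1)}p_{i,\phi_i}.$$
Each of these rows mixes the previous one (initially $\delta_0$) with $s-1$ old rows. Every index has weight at most $2^{1-k}w$ in each of them, and exactly $2^{-k}w$ in $q_k$.

For $k<t\le2k$, set $q_t=2q_{t-1}-\delta_0$. The weights double at each step and end at $w$, so all rows remain in $\mathcal E$. The total weight of an index over all tokens is at most $k2^{1-k}w+2w\le3w\le1/(2n)$. Lemma 2 gives risk at least $\frac12Nw\log Q$, and $N\ge ms/6$.

**Part (b).** Let $N=(m-1)(s-1)$ and $w=\min\{1/(2N),1/(2n)\}$. The old embeddings are $\Lambda$ times the indicator vectors of the supports of the $p_{i,\phi}$, together with
$$\mathbf e_+=2\Lambda\mathbf 1_0,\qquad\mathbf e_-=(b-\Lambda)\mathbf 1_0 .$$
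Here $b$ is chosen so that $Q/(NQ+\exp(b/(N+2)))=w$.

For $t<m$, let $\mathbf e_t$ be the uniform average of $\mathbf e_+$ and the embeddings of $p_{i,\phi_i}$ for $i\le t(s-1)$. Let $\mathbf e_m$ be the uniform average of $\mathbf e_+$, $\mathbf e_-$ and all $N$ of these embeddings. Running averages satisfy Definition 1.

As $\Lambda\to\infty$, we have $q_t\to\delta_0$ for $t<m$, while $q_m\to(1-Nw)\delta_0+w\sum_ip_{i,\phi_i}$. The smallest average risk $I(\phi;Y\mid\mathcal D)$ is continuous in the rows, because all the variables range over finite sets. By Lemma 2, it is at least $\frac14Nw\log Q$ for large $\Lambda$. ∎

**Remark (Adding a floor).** In part (a), mix every row with the uniform distribution, using weight $\xi=(nT)^{-2}$. All probabilities on $\mathcal E$ are then at least $\xi/T$, and projection onto $\mathcal E$ extends $f$ to a Lipschitz map on $\mathbb R^T$.

The new data can be simulated from the original data $\mathcal D$. So the smallest average risk is at least $I(\phi;Y'\mid\mathcal D)$, where $Y'$ is drawn from the smoothed last row. Revealing the mixing coin shows that
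$$I(\phi;Y'\mid\mathcal D)\ge(1-\xi)\,I(\phi;Y\mid\mathcal D)-\xi\log(\mathrm e/\xi).$$
For large $T$, the lower bound therefore survives with a smaller constant.
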